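\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assu}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\eps}{\varepsilon}
\newcommand{\buf}{\mathsf{buf}}
\newcommand{\mem}{\mathsf{mem}}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\dig}{dig}

\title{The curse of dimensionality for fully-coupled FBSDEs with black-box Lipschitz coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

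\begin{document}
\maketitle

\begin{abstract}
Deep learning algorithms for fully-coupled forward-backward stochastic differential equations (FBSDEs) aim to avoid the curse of dimensionality. We prove that no algorithm avoids it in the worst case, when the coefficients are Lipschitz and are accessed through their values and derivatives at chosen points. Fix the dimension $n$ of the forward process. As $\eps\to0$, every randomized algorithm that computes $Y_0$ with error $\eps$ needs at least $\eps^{-(n-7)+o(1)}$ evaluations. This holds on every time horizon, for arbitrarily weak coupling, with a four-dimensional backward process and a two-dimensional Brownian motion. For the same class, $\eps^{-(n+13)+o(1)}$ evaluations suffice. Under the Peng--Wu monotonicity condition, with an $n$-dimensional backward process, at least $\eps^{-(n-11)+o(1)}$ evaluations are needed. The hard equations have a degenerate diffusion coefficient that depends on $Z$.
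\\ \\
\textbf{Keywords} fully-coupled FBSDEs $\cdot$ curse of dimensionality $\cdot$ randomized algorithms $\cdot$ deep learning $\cdot$ lower bounds
\end{abstract}

\section{Introduction}\label{sec:intro}

The theory of nonlinear backward stochastic differential equations (BSDEs) began in 1990 with the work of Pardoux and Peng \cite{PP}. In stochastic control and finance, the backward equation often acts on the forward equation that drives it. The result is a fully-coupled FBSDE
\begin{equation}\label{eq:FBSDE}
\begin{cases}
X_t=X_0+\displaystyle\int_0^t b(s,X_s,Y_s,Z_s)\,\rmd s+\int_0^t\sigma(s,X_s,Y_s,Z_s)\,\rmd W_s,\\[2mm]
Y_t=g(X_T)+\displaystyle\int_t^T f(s,X_s,Y_s,Z_s)\,\rmd s-\int_t^T Z_s\,\rmd W_s,
\end{cases}
\end{equation}
where $X$, $Y$ and $W$ have dimensions $n$, $m$ and $d$. The system is well posed under weak coupling \cite{PT} and under monotonicity \cite{HP,PW}.

Classical numerical methods compute $Y_t$ as a function of $X_t$ on a grid, for example through the associated partial differential equation \cite{MY}. Their cost for an error $\eps$ is a power of $1/\eps$ whose exponent grows linearly in $n$. This is the curse of dimensionality. For the expectation of a forward diffusion, Monte Carlo simulation replaces that exponent by a constant. One would like to know whether randomization can do the same for \eqref{eq:FBSDE}.

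E, Han and Jentzen \cite{EHJ} solved BSDEs in high dimension by training a neural network for $Z$, and Han and Long \cite{HL} treated coupling through $Y$. Ji, Peng, Peng and Zhang \cite{JPPZ} gave three algorithms for the full system \eqref{eq:FBSDE}, in which $\sigma$ may depend on $Z$. Two of them rest on the Peng--Wu monotonicity condition, and the third on the convergence of the Picard iteration. They reported good results in dimension $100$. Later work provides a posteriori estimates \cite{RSZ,BF,Z1}, time discretization rates \cite{Z2} and further algorithms \cite{CLX}. These analyses do not bound the total work needed to reach a given error.

Such bounds are known for decoupled equations. Multilevel Picard methods have polynomial cost when the generator does not depend on $Z$ \cite{HN1}. Beretti et al.\ \cite{BDFJK} recently obtained the cost $O(n^2\eps^{-7})$ for a class of semilinear heat equations with gradient-dependent nonlinearities. On the negative side, Hutzenthaler and Nguyen \cite{HN2} showed that one particular multilevel Picard scheme suffers from the curse for a Hamilton--Jacobi--Bellman equation. M\"uller-Gronbach and Yaroslavtseva \cite{MGY} proved lower bounds against all Monte Carlo methods for forward equations without a uniform Lipschitz bound. We know of no earlier result that rules out a dimension-independent rate for well-posed FBSDEs with uniformly Lipschitz coefficients.

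In this paper, we prove that the optimal exponent for \eqref{eq:FBSDE} is at least $n-7$ under arbitrarily weak coupling (for $m\ge4$, $d\ge2$), and at least $n-11$ under the Peng--Wu condition (for $m=n$, $d\ge2$). The bounds concern the worst case over Lipschitz coefficients, with $n$ fixed and $\eps\to0$. They hold for every randomized algorithm that learns about the coefficients from their values and derivatives at chosen points. They therefore cover the algorithms of \cite{JPPZ}, with any architecture and any gradient-based optimizer. Under weak coupling with $m$ and $d$ fixed, tabulating the coefficients gives the exponent $n+O(1)$, so randomization lowers the exponent by at most a constant. Our weakly coupled examples have $f=0$ and $b=b(t,x)$. If $\sigma$ did not depend on $z$, the Monte Carlo Euler method would solve them with $O(\eps^{-4})$ evaluations in every dimension.

The proof hides a random sign in $Y_0$, and it has three parts. First, we split a sign into random shares, in such a way that a few shares say almost nothing about it, while the modulus of a martingale integrand reveals it. Splitting the shares again and again multiplies the work of any algorithm by a large factor at each level. Second, we decode one level in each dyadic time interval through the dependence of $\sigma$ on $Z$. The signal shrinks at each level by a constant factor, which does not depend on the factor gained in the first part. Third, we compress the growing address of a share with an expander graph, so that it fits into $n-7$ coordinates at resolution about $\eps$.

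Several tools come from theoretical computer science. The recursion is inspired by recursive Fourier sampling \cite{BV}. The simulation of shares follows an idea from query composition theorems \cite{GLSS}. Products over the neighbourhoods of an expander were used by Siegel \cite{Si} for hashing, and our expander is that of Kalev and Ta-Shma \cite{KT}. We prove what we need of these tools.

Section \ref{sec:prelim} gives the assumptions and the main theorem. Section \ref{sec:discrete} proves a lower bound for a discrete problem, and Section \ref{sec:embed} encodes that problem in an FBSDE. Section \ref{sec:results} derives the complexity bounds.

\section{Preliminaries on FBSDEs and their complexity}\label{sec:prelim}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with its augmented filtration, and let $X_0=0$. The coefficients are deterministic, and solutions are adapted and square integrable. We write $\Theta=(x,y,z)\in\R^n\times\R^m\times\R^{m\times d}$, use Euclidean norms for vectors and matrices, and write $\|\cdot\|$ for the $L^2$ norm of a random variable or a process.

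Call a function \emph{$\lambda$-small} if it is bounded by $\lambda$ and $\lambda$-Lipschitz in all its variables jointly, including time. Fix $0<\lambda\le 1/(10(1+T))$. We consider two classes of equations.

\begin{assu}[weak coupling]\label{assu:1}
The functions $b,\sigma,f,g$ are $\lambda$-small.
\end{assu}

\begin{assu}[monotonicity]\label{assu:2}
$m=n$, and the functions $b+y$, $\sigma+z$, $f-x$, $g-x$ are $\lambda$-small.
\end{assu}

Under Assumption \ref{assu:2}, the map $A=(-f,b,\sigma)$ and the function $g$ satisfy
\begin{equation}\label{eq:mono}
\langle A(t,\Theta)-A(t,\Theta'),\Theta-\Theta'\rangle\le-\tfrac12|\Theta-\Theta'|^2,\qquad
\langle g(x)-g(x'),x-x'\rangle\ge\tfrac12|x-x'|^2 .
\end{equation}
This is the Peng--Wu condition, with the identity matrix and with constants independent of the dimension. A lower bound for this class is also one for every larger class.

\begin{prop}\label{prop:stable}
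Under either assumption, \eqref{eq:FBSDE} has a unique solution. Suppose that two sets of coefficients satisfy the same assumption and differ by at most $\eps(1+|\Theta|)$, or $\eps(1+|x|)$ in the case of $g$. Then $|Y_0-Y_0'|\le C_T\,\eps$.
\end{prop}

\begin{proof}
Under Assumption \ref{assu:1}, use the norm $\max(\sup_t\|X_t\|,\sup_t\|Y_t\|,\|Z\|)$. Insert a triple into all four coefficients, and obtain a new triple by integration and martingale representation. This map has bounded range. By the It\^o isometry it is a contraction with constant $2(1+T)\lambda\le1/5$. Both claims follow.

Under Assumption \ref{assu:2}, existence and uniqueness follow from \eqref{eq:mono} and the Lipschitz property, by \cite[Theorem 2.6]{PW}. It\^o's formula for $\langle X-X',Y-Y'\rangle$ and \eqref{eq:mono} give
\[
\|X_T-X_T'\|^2+\|\Theta-\Theta'\|^2\le4\|(g-g')(X_T')\|^2+4\|(A-A')(\cdot,\Theta')\|^2 .
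\]
A comparison with the linear system $(b,\sigma,f,g)=(-y,-z,x,x)$, whose solution is zero, bounds $\|X_T'\|$ and $\|\Theta'\|$. It remains to use $Y_0=\E[g(X_T)+\int_0^Tf\,\rmd t]$.
\end{proof}

We measure cost as in information-based complexity \cite{TWW}. An algorithm knows the class but not the coefficients. In one \emph{query} it chooses a coefficient and a point, and receives the germ of the coefficient at that point. In particular, it receives the value and all derivatives that exist there. Queries may be adaptive and random, and all other computation is free. Let $\comp(\eps)$ be the least $Q$ such that some algorithm with at most $Q$ queries returns $\widehat Y$ with
\[
\mathbb P\big(|\widehat Y-Y_0|\le\eps\big)\ge2/3\qquad\text{for every equation in the class.}
\]
By Markov's inequality, the lower bounds below also apply to root mean square error and expected cost. Put
\[
\underline\kappa=\liminf_{\eps\to0}\frac{\log\comp(\eps)}{\log(1/\eps)},\qquad
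\overline\kappa=\limsup_{\eps\to0}\frac{\log\comp(\eps)}{\log(1/\eps)} .
\]

\begin{thm}\label{thm:main}
Let $T>0$, $0<\lambda\le1/(10(1+T))$ and $d\ge2$.
\begin{enumerate}[(i)]
\item For the class of Assumption \ref{assu:1} with $n\ge8$ and $m\ge4$,
\[
n-7\le\underline\kappa\le\overline\kappa\le n+m+md+1 .
\]
The lower bound already holds for equations with $f=0$, $b=b(t,x)$ and $\sigma=\sigma(t,x,z)$.
\item For the class of Assumption \ref{assu:2} with $n\ge12$,
\[
n-11\le\underline\kappa\le\overline\kappa\le(d+2)n+1 .
\]
\end{enumerate}
The upper bounds are achieved by deterministic algorithms that use only function values.
\end{thm}

\section{Hiding a sign in a system of tables}\label{sec:discrete}

The construction depends on an integer $r\ge1$, an integer $\nu$ larger than an absolute constant, and a large prime $p$. Put
\begin{gather*}
q=2^{\nu+1},\qquad N=q^6,\qquad \ell=1+(N+1)\log_2N,\qquad R=\lceil(r+1)/\nu\rceil,\\
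L=\lfloor\log_2p\rfloor,\qquad k=2LR,\qquad Q=\big(8(r+1)(r+\ell)\big)^{-r-1}p^{\,r}.
\end{gather*}
The numbers in the first line stay fixed as $p\to\infty$. From now on $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

\subsection{Splitting a sign into shares}

For $s\in\R^N$ and $\gamma\in\Z_N^N$, define
\[
\Phi_s(\gamma)=\bigg(\prod_{l=1}^N\exp\Big(\frac{\rmi s_l}{4\sqrt N}\cos\frac{2\pi\gamma_l}N\Big),\ \prod_{l=1}^N\exp\Big(\frac{\rmi s_l}{4\sqrt N}\sin\frac{2\pi\gamma_l}N\Big)\bigg)\in\mathbb C^2=\R^4 .
\]
Let $\mathbf e_0,\dots,\mathbf e_3$ be the standard basis of $\R^4$, and let $\Phi^0_s,\dots,\Phi_s^3$ be the real coordinates of $\Phi_s$. A \emph{label} is a pair $(\gamma,e)\in\mathcal L=\Z_N^N\times\Z_N$. We call $e$ its \emph{selector}.

A sign $S\in\{\pm1\}$ is split into \emph{shares} $V(\gamma,e)\in\{\pm1\}$, one for each label, as follows. First draw independent $s_1,\dots,s_N$. If $S=1$, each is uniform on $\{\pm1\}$. If $S=-1$, each takes the values $-2,0,2$ with probabilities $\frac18,\frac34,\frac18$. These two laws have the same first three moments.

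Then, independently for each $\gamma$ and each $a\in\{0,1,2,3\}$, consider the $N/4$ selectors $e\equiv a\pmod 4$. Put $V(\gamma,e)=1$ on a uniformly random subset of them of size $\lfloor\frac N4(\frac12+\frac14\Phi_s^a(\gamma))\rfloor$, and $V(\gamma,e)=-1$ on the rest. For every outcome and every $\gamma$,
\begin{equation}\label{eq:shares}
\Big|\frac1N\sum_{e}V(\gamma,e)\,\mathbf e_{e\bmod4}-\frac18\Phi_s(\gamma)\Big|\le\frac4N .
\end{equation}

\begin{lem}\label{lem:share}
Prescribe the values of fewer than $q$ shares. The conditional probabilities that a further given share equals $1$, computed for $S=1$ and for $S=-1$, differ by at most $1/q$.
\end{lem}

\begin{proof}
Fix at most $q$ distinct labels $(\gamma^i,e^i)$ and values $\epsilon_i\in\{\pm1\}$. Given $s$, sampling without replacement shows that this pattern has probability $\Pi(s)\exp(O(q^2/N))$, where
\[
\Pi(s)=\prod_i\Big(\frac12+\frac{\epsilon_i}4\,\Phi_s^{\,e^i\bmod4}(\gamma^i)\Big).
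\]
Each factor is at least $1/4$, and its derivative of order $j\ge1$ in $s_l$ is at most $N^{-j/2}/4$ in modulus. By the Leibniz rule, $|\partial_{s_l}^j\Pi|\le(q/\sqrt N)^j\,\Pi$. In particular, $\Pi$ changes by a factor of at most $2$ as one coordinate ranges over $[-2,2]$.

Expand $\Pi$ to third order in $s_l$. Since the moments match, exchanging the two laws of $s_l$ changes $\E\,\Pi(s)$ by a factor $1+O(q^4/N^2)$. Exchanging them in all $N$ coordinates changes it by a factor $\exp(O(q^4/N))$. So the two probabilities of any such pattern have ratio $\exp(O(q^{-2}))$. The same then holds for the conditional probabilities, which proves the lemma for large $q$.
\end{proof}

\subsection{An expander made of translations}

The graph in the next lemma and the separant argument in its proof are due to Kalev and Ta-Shma \cite{KT}, who build on \cite{GUV}. We need the fact that its edges act on $u$ by translations, since a drift can carry out a translation without reading $u$.

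\begin{lem}\label{lem:expander}
Let $p>r+\ell$. There are maps $H_i:\Fp^\ell\to\Fp^r$, $0\le i<2^L$, such that the sets
\[
\Gamma(u,w)=\{(u+H_i(w),\,i):0\le i<2^L\},\qquad(u,w)\in\Fp^r\times\Fp^\ell,
\]
have the following property. If $\mathcal A\subset\Fp^r\times\Fp^\ell$ and $|\mathcal A|\le Q$, then at least $|\mathcal A|$ points belong to exactly one of the sets $\Gamma(u,w)$, $(u,w)\in\mathcal A$.
\end{lem}

\begin{proof}
Identify $(u,w)$ with the polynomial $\phi(x)=\sum_{a<r}u_ax^a+x^r\sum_{a<\ell}w_ax^a$. Its remainder modulo $(x-i)^r$ has a coefficient vector of the form $u+H_i(w)$, and this defines $H_i$. The remainder determines $\phi(i),\dots,\phi^{(r-1)}(i)$.

Let $\mathcal A\ne\emptyset$ and $d_0=\lfloor p/(8(r+1)(r+\ell))\rfloor$. Consider polynomials $P(x,y_0,\dots,y_{r-1})$ of degree at most $d_0$ in each variable, and put $P[\phi]=P(x,\phi,\dots,\phi^{(r-1)})$. This polynomial in $x$ has degree at most $p/8$. Since $(d_0+1)^{r+1}>pQ$, there is $P\ne0$ with $P[\phi](i)=0$ for all $\phi\in\mathcal A$ and $i\in\Fp$. Hence $P[\phi]=0$ for all $\phi\in\mathcal A$. Choose such a $P$ of least total degree.

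It involves some $y_a$. Take the largest such $a$ and put $P_a=\partial P/\partial y_a$, which is nonzero because $d_0<p$. By minimality, $P_a[\phi]\ne0$ for some $\phi\in\mathcal A$. Let $i$ be any point with $P_a[\phi](i)\ne0$; this excludes at most $p/8$ points. For $\psi\in\mathcal A$ and $j\ge1$, differentiating $P[\psi]=0$ a total of $j$ times gives
\[
P_a[\psi]\,\psi^{(a+j)}+\big(\text{a fixed polynomial in }x,\psi,\dots,\psi^{(a+j-1)}\big)=0 .
\]
If $\psi\equiv\phi$ modulo $(x-i)^r$, induction on $j$ shows that all derivatives of $\psi$ and $\phi$ agree at $i$. Their degrees are less than $p$, so $\psi=\phi$.

Thus at least $2^L-p/8\ge\frac342^L$ points of $\Gamma(\phi)$ lie in no other $\Gamma(\psi)$. Remove $\phi$ and repeat. It follows that the union of the sets has at least $\frac342^L|\mathcal A|$ points. Counted with multiplicity it has $2^L|\mathcal A|$ points, so at least $\frac122^L|\mathcal A|\ge|\mathcal A|$ points are covered exactly once.
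\end{proof}

\subsection{The tables and their query complexity}

We define layers of nodes $\mathcal V_0,\dots,\mathcal V_k$ by
\[
\mathcal V_j=\Fp^r\times\{0,\dots,2^L-1\}\times\mathcal L^{\,j\bmod2L}.
\]
The passage from $\mathcal V_{j-1}$ to $\mathcal V_j$ is \emph{level} $j$. The levels form $R$ consecutive \emph{rounds} of $2L$ levels each. A node $v\in\mathcal V_{j-1}$ has a child $v[\omega]\in\mathcal V_j$ for every label $\omega$. If $j$ is not a multiple of $2L$, the child is obtained by appending $\omega$ to $v$. Otherwise, appending $\omega$ gives a tuple $(u,i,\omega_1,\dots,\omega_{2L})$, and the child is
\begin{equation}\label{eq:hash}
(u+H_{i'}(w),\,i').
\end{equation}
Here $w\in\Fp^\ell$ is the image of $(i,\omega_1,\dots,\omega_L)$ under a fixed injection, which exists because $2^L|\mathcal L|^L=2^{\ell L}\le p^\ell$. The $L$ binary digits of $i'$ are the parities of the selectors of $\omega_{L+1},\dots,\omega_{2L}$.

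Next we define random tables $S_j:\mathcal V_j\to\{\pm1\}$. Write $j'=j\bmod 2L$.
\begin{itemize}
\item If $j'=0$, all entries of $S_j$ are fresh independent fair signs.
\item If $1\le j'\le L$, the entries $S_j(v[\omega])$, $\omega\in\mathcal L$, are shares of $S_{j-1}(v)$. They are drawn with fresh randomness for each $v$.
\item If $j'>L$, let $S_{\rm end}$ be the table at the end of the current round. Then $S_j(u,i,\omega_1,\dots,\omega_{j'})$ is the product of the signs $S_{\rm end}(u+H_{i'}(w),i')$ over all $i'$ whose first $j'-L$ digits are the parities of the selectors of $\omega_{L+1},\dots,\omega_{j'}$.
\end{itemize}
In the middle of a round, where $j'=L$, a node $v$ corresponds injectively to a pair $(u,w)$. Its \emph{mask} is
\begin{equation}\label{eq:mask}
M_j(v)=S_j(v)\prod_{v'\in\Gamma(u,w)}S_{\rm end}(v').
\end{equation}
In all other layers put $M_j\equiv1$. The \emph{visible entries} are the masks \eqref{eq:mask} and the entries of $S_k$. The \emph{hidden sign} is $S_*=S_0(0,0)$.

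The visible entries determine $S_*$ through a rule that has the same form at every level. Put $c_j(\gamma,e)=\mathbf e_{e\bmod4}$ in the first $L$ levels of a round, and $c_j(\gamma,e)=\frac18\Phi_{(1,\dots,1)}(\gamma)$ in the last $L$ levels. Let $D:[0,\infty)\to[-1,1]$ equal $1$ on $[\frac34,\frac54]$, equal $-1$ on $[0,\frac14]\cup[\frac74,\infty)$, and be linear on the two remaining intervals. It is $4$-Lipschitz. For every $v\in\mathcal V_{j-1}$ there are $\alpha\in\{0,\pm1\}$ and $s\in\{0,\pm1,\pm2\}^N$ such that
\begin{align}
\Big|\frac1N\sum_ec_j(\gamma,e)\,S_j(v[\gamma,e])-\frac\alpha8\Phi_s(\gamma)\Big|&\le\frac4N&&\text{for all }\gamma,\label{eq:rule1}\\
D(|\alpha s_l|)&=M_{j-1}(v)S_{j-1}(v)&&\text{for all }l.\label{eq:rule2}
\end{align}
In the first half of a round, this is \eqref{eq:shares} with $\alpha=1$. In the second half, $S_j(v[\gamma,e])$ depends only on the parity of $e$. Take $s=(1,\dots,1)$, and let $\alpha$ be the mean of the two values. Then $D(|\alpha|)$ is their product, which gives \eqref{eq:rule2}.

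\begin{prop}\label{prop:query}
A randomized algorithm that reads at most $Q$ visible entries returns $S_*$ with probability at most $0.6$.
\end{prop}

\begin{proof}
We remove the rounds one at a time, starting with the last. Suppose that an algorithm reads at most $Q$ masks of the remaining rounds, and on average $x$ entries of the table $S_{\rm end}$ that ends the last of these rounds. We may assume that it reads no entry twice. We simulate it exactly, using the masks of the earlier rounds and on average at most $(2/q)^Lx$ entries of the table that starts the last round.

\emph{Step 1: Removing the masks.} Condition on the tables up to the middle table $S_{\rm mid}$ of the last round. They determine the earlier masks, and $S_{\rm end}$ remains uniform. Write signs additively over $\mathbb F_2$. A query to $S_{\rm end}$ is a linear form in $S_{\rm end}$. By \eqref{eq:mask}, a mask of this round is such a form plus one entry of $S_{\rm mid}$.

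If the form of a new query is linearly independent of the earlier forms, the answer is a fair coin, and we toss one. Otherwise there is a linear relation that involves the new query, among a set $\mathcal A'$ of queried masks and some queried entries of $S_{\rm end}$. We read $S_{\rm mid}$ on $\mathcal A'$ and compute the answer from the relation.

Any point that lies in exactly one $\Gamma(u,w)$ with $(u,w)\in\mathcal A'$ must be a queried entry of $S_{\rm end}$. This property passes to the union $\mathcal A$ of all the sets $\mathcal A'$ used during the run. Since $|\mathcal A|\le Q$, Lemma \ref{lem:expander} shows that $|\mathcal A|$ is at most the number of queries to $S_{\rm end}$. So we read on average at most $x$ entries of $S_{\rm mid}$.

\emph{Step 2: Removing a level of shares.} Suppose that on average $x'$ entries of a table of shares $S_j$ are read, and condition on the tables up to $S_{j-1}$. Consider one of the first $q$ requests for a share of a node $v$. By Lemma \ref{lem:share}, the conditional law of the answer can be written as $(1-\frac1q)\mu_0+\frac1q\mu_{S_{j-1}(v)}$, where the laws $\mu_0,\mu_1,\mu_{-1}$ depend only on the request and the earlier answers. With probability $1-1/q$ we draw from $\mu_0$. Otherwise we read $S_{j-1}(v)$ and draw from the other component.

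If more than $q$ shares of $v$ are requested, we read $S_{j-1}(v)$ and draw from the conditional law. This happens for at most $x'/q$ nodes on average. The simulation is exact and reads on average at most $2x'/q$ entries of $S_{j-1}$. We apply this step $L$ times.

\emph{Step 3: Conclusion.} After all rounds are removed, we have an algorithm with the same success probability that reads only $S_0$. Its expected number of queries is at most
\[
(2/q)^{LR}Q\le2^{-L(r+1)}Q\le(2/p)^{r+1}Q\le0.1 .
\]
On the event that it does not read $S_*$, its output is independent of $S_*$. Hence it succeeds with probability at most $0.5+0.1$.
\end{proof}

\section{Fully-coupled FBSDEs that recover the hidden sign}\label{sec:embed}

In this section $T=1$, $m=4$ and $W=(W^1,W^2)$. We write $(\mathcal F^1_t)$, $(\mathcal F^2_t)$ for the filtrations of the two components, and $z^1\in\R^4$ for the first column of $z$. Fix $\delta\in(0,1/40]$ and an integer $\mu\ge1$, and take
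\[
r=(n-7)\mu .
\]
We also use a number $\theta\in(0,\frac12]$, chosen in \eqref{eq:theta} below, which depends only on $\delta$. Put
\begin{equation}\label{eq:scales}
\begin{gathered}
\eta=\theta^{4k},\qquad\Lambda=(RN)^{4L(N+2)}\theta^{-12k},\qquad\Delta=\Lambda^{-6}(Rp)^{-\mu},\\
a=\Lambda^{-2}\Delta,\qquad a_j=\theta^{k+1-j}a\quad(1\le j\le k+1).
\end{gathered}
\end{equation}
Here $\Delta$ will be the finest spatial resolution, and $a_j$ the amplitude of the signal written at level $j$. The prime $p$ is large in terms of $\delta,n,\mu,\nu$.

\begin{prop}\label{prop:embed}
To every realization of the tables one can assign $2\delta$-small coefficients $b(t,x)$, $\sigma(t,x,z)$, $f=0$, $g(x)$, with $x\in\R^n$, such that:
\begin{enumerate}[(i)]
\item $b$ and $g$ do not depend on the tables, and every query to $\sigma$ can be answered by reading at most one visible entry;
\item $b$ and $\sigma$ are unchanged if every coordinate of $x$ and $z$ is truncated to $[-1,1]$;
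\item $S_*\,\langle Y_0,\mathbf e_0\rangle\ge c\,\delta a_1$.
\end{enumerate}
\end{prop}

We fix a realization of the tables for the rest of the section. All probabilities now refer to $W$.

\subsection{A random path through the layers}

Let $h_j=2^{-j}$, $t_j=1-h_j$ and $I_j=[t_{j-1},t_j]$. For $1\le j\le k+1$, cut $I_j$ into $N+2$ equal \emph{cells}, numbered $0,\dots,N+1$. Cut each cell into four \emph{quarters} of length $\tau_j=h_j/(4(N+2))$.

For $t\in I_j$ with $j\le k$, let $t'$ be the time elapsed in the current quarter. Put $\beta(t)=k\sqrt{2/\tau_j}\sin(\pi t'/\tau_j)$ in first quarters and $\beta(t)=\sqrt{2/\tau_j}\sin(\pi t'/\tau_j)$ in second quarters. At all other times put $\beta=0$. In each of these cells, the process
\[
B_t=\int_0^t\beta\,\rmd W^1
\]
gains variance $k^2$, then gains variance $1$, and then rests. Let $\dig(x)\in\{0,\dots,N-1\}$ be the residue of $\lfloor Nx/2\pi\rfloor$ modulo $N$.

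We first describe two ideal registers, both initially zero. The \emph{buffer} consists of $4L(N+2)$ integer counters, which the cells of $I_1,\dots,I_k$ use in cyclic order. In its third quarter, a cell adds $\dig(B_t)$ to its counter. The new value of the counter modulo $N$ is the \emph{digit} of the cell. We read the digits of $I_j$, in order, as a digit $o_j$ followed by a label $\omega^j=(\gamma_1,\dots,\gamma_N,e)$. The labels define a path
\[
v_0=(0,0),\qquad v_j=v_{j-1}[\omega^j].
\]
The counters stay below $RN$. We store them as the base-$RN$ digits of one integer $\buf$.

The \emph{memory} consists of $r$ integer counters. In the last quarter of each round we add to them the translation vector $H_{i'}(w)$ of \eqref{eq:hash}, with entries in $\{0,\dots,p-1\}$. Modulo $p$, they hold the component $u$ of the current node. They stay below $Rp$. We store them in groups of $\mu$, as the base-$Rp$ digits of a vector $\mem\in\{0,\dots,(Rp)^\mu-1\}^{n-7}$.

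The buffer always holds the digits of the previous round, which are zero during the first round, and the completed digits of the current round. Hence the translation vector is a function of $\buf$ at the time when it is added. Put
\[
\bar c_0=\mathbf e_0,\qquad\bar c_j=(-1)^{o_j}c_j(\omega^j),\qquad\xi_j=\bar c_j\,S_j(v_j).
\]
Then $\xi_j$ is $\mathcal F^1_{t_j}$-measurable and $|\xi_j|\le1$. During the second quarters of $I_j$, both $v_{j-1}$ and $\bar c_{j-1}$ are fixed functions of $(\buf,\mem)$. These functions are defined at all integer points in the range of the registers, and they do not depend on the tables.

We now realize the updates by drifts. Replace each jump of $\dig$ by a linear ramp of length $\eta^2/N$, and continue the result as a constant on each side of $[-1/\eta,1/\eta]$. Call this function $\dig_*$. Its Lipschitz constant is at most $N^2\eta^{-2}$. Define
\begin{equation}\label{eq:registers}
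\rmd\,\buf_t=b_1(t,B_t)\,\rmd t,\qquad\rmd\,\mem_t=b_2(t,\buf_t)\,\rmd t,
\end{equation}
where $b_1$ and $b_2$ vanish outside the quarters in which their updates occur. In such a quarter, each is a tent function of time with integral $1$, multiplied by the required increment. For $b_1$, the increment is computed with $\dig_*$. For $b_2$, it is interpolated linearly between integer values of $\buf$ and is constant beyond their range.

At the end of a cell, $B$ modulo $2\pi$ has a bounded density, and $B$ has variance at most $k(N+2)(k^2+1)$. So $\dig_*(B)\ne\dig(B)$ there with probability $O(Nk^3\eta^2)$. Summing over the cells gives, for large $p$,
\begin{equation}\label{eq:good}
\mathbb P\big(\text{the processes \eqref{eq:registers} equal the ideal registers in all second quarters}\big)\ge1-\eta .
\end{equation}

\subsection{Decoding through the diffusion coefficient}

Let $\rho(w)$ be the truncation of $w/\sqrt{h_{k+1}}$ to $[-1,1]$, for $w\in\R$. Then
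\[
\rho(W_1^2)=\int_0^1\psi(t,W^2_t)\,\rmd W_t^2,\qquad
\psi(t,w)=h_{k+1}^{-1/2}\,\mathbb P\big(|w+W^2_{1-t}|\le\sqrt{h_{k+1}}\big).
\]
For $t\in I_j$ with $j\le k+1$ we have $h_j\le1-t\le2h_j$. Hence $0\le\psi\le Ch_j^{-1/2}$, and $\psi\ge ch_j^{-1/2}$ when $|w|\le\sqrt{h_j}$.

Let $\chi(t)$ consist of tents of height $1$, one on the middle half of the second quarter of each of the cells $1,\dots,N$ of $I_1,\dots,I_{k+1}$. Put
\begin{align*}
G(t,w)&=a_jh_j^{-1/2}\,\chi(t)\,\big(1-|w|/\sqrt{h_j}\big)_+&&(t\in I_j,\ j\le k+1),\\
A_j(t,w)&=\E\Big[\int_{I_{j+1}}(\psi G)(t',W^2_{t'})\,\rmd t'\,\Big|\,W^2_t=w\Big]&&(t\le t_j,\ 0\le j\le k),
\end{align*}
and $G=0$ after $t_{k+1}$. Along every path, $\int_0^1G^2\,\rmd t\le\sum_ja_j^2\le2a^2$. Moreover,
\begin{equation}\label{eq:A}
\begin{gathered}
0\le A_j\le Ca_{j+1},\qquad A_0(0,0)\ge ca_1,\\
A_j(t,w)\ge ca_{j+1}\quad\text{for }j\ge1,\ t\in I_j,\ |w|\le\sqrt{h_j}.
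\end{gathered}
\end{equation}
The upper bound follows from the bounds on $\psi$ and $G$. For the lower bounds, restrict $t'$ to the second half of $I_{j+1}$, over which $\chi$ has integral at least $h_{j+1}/64$. There $h_j/4\le t'-t\le3h_j/2$, so $|W^2_{t'}|\le\frac12\sqrt{h_{j+1}}$ with probability at least $c$. The constants in \eqref{eq:A} do not depend on $N$ or $k$.

For $t\in I_j\cap\operatorname{supp}\chi$ with $j\le k$, let $\varsigma(t)$ be the variance that $B$ has yet to gain in the current cell. Then $\frac1{12}\le\varsigma(t)\le1$ and $\beta(t)\ge\tau_j^{-1/2}\ge\sqrt{N/h_j}$. Define
\[
\mathcal N(t,w)=\frac{\delta\,A_j(t,w)\,\beta(t)\,\rme^{-\varsigma(t)/2}}{32\sqrt N}.
\]
By \eqref{eq:A}, $\mathcal N\ge c\delta a_{j+1}h_j^{-1/2}$ where $G>0$, and so $G/\mathcal N\le C\theta/\delta$ there. We choose $\theta$ to be a small absolute multiple of $\delta^2$, so that
\begin{equation}\label{eq:theta}
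4G/\mathcal N\le\delta .
\end{equation}
For $z^1\in\R^4$, define
\[
F(t,w,z^1)=
\begin{cases}
G(t,w)\,D\big(|z^1|/\mathcal N(t,w)\big),&t\le t_k\text{ and }G(t,w)>0,\\
G(t,w),&\text{otherwise.}
\end{cases}
\]
By \eqref{eq:theta}, $F$ is $\delta$-Lipschitz in $z^1$.

Finally, at integer points $x'=(\buf,\mem)$ in the range of the registers, put
\[
\mathcal T_j(x')=\bar c_{j-1}M_{j-1}(v_{j-1})\quad(j\le k),\qquad\mathcal T_{k+1}(x')=\bar c_kS_k(v_k).
\]
Extend these functions by $\mathcal T_j(x)=\sum_{x'}\mathcal T_j(x')(1-3|x-x'|)_+$. The bumps have disjoint closed supports. So $\mathcal T_j$ is bounded by $1$ and $3$-Lipschitz, and each of its germs involves at most one visible entry.

\subsection{The coefficients}

The forward process is
\[
X=\big(\Lambda^{-2}B,\ \Lambda^{-2}W^2,\ \Lambda^{-4}\buf,\ \Delta\,\mem,\ K\big)\in\R\times\R\times\R\times\R^{n-7}\times\R^4 .
\]
Its first four blocks have been defined. The last block and the backward equation are
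\begin{equation}\label{eq:hard}
\begin{cases}
\rmd K_t=\mathcal T_j(\buf_t,\mem_t)\,F(t,W^2_t,Z^1_t)\,\rmd W^2_t\quad(t\in I_j,\ j\le k+1),\\
\rmd Y_t=Z_t\,\rmd W_t,\qquad Y_1=\delta\,\rho(W_1^2)\operatorname{pr}(K_1).
\end{cases}
\end{equation}
Here $K_0=0$, $K$ is constant after $t_{k+1}$, and $\operatorname{pr}$ is the projection onto the ball of radius $\Lambda^{-4}$ about the origin. Written in terms of $X$, these equations define $b$, $\sigma$ and $g$. Property (i) of Proposition \ref{prop:embed} holds, because $G$ vanishes near each $t_j$.

To check smallness, note that $A_j$ solves the backward heat equation before $t_j$, and that $t_j-t\ge\tau_j$ on $I_j\cap\operatorname{supp}\chi$. So the first derivatives of $A_j$ are $O(a_{j+1}/\tau_j)$ there. It follows that those of $\log\mathcal N$ are $O(1/\tau_j)$ where $G>0$. Since $x|D'(x)|\le7$, the function $F/a$ is $O(\tau_{k+1}^{-3/2})$-Lipschitz in $(t,w)$.

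Now $\tau_{k+1}^{-1}=O(N2^k)$ and $\theta\le\frac12$. Hence, for large $p$, the functions
\[
\beta,\qquad b_1,\qquad(Rp)^{-\mu}b_2,\qquad\rho,\qquad F(\cdot,\cdot,z^1)/a
\]
are bounded by $\Lambda$ and $\Lambda$-Lipschitz. After scaling, the Lipschitz constants in $(t,x)$ of the coefficients of the five blocks are at most
\[
\Lambda^{-2}\Lambda,\qquad0,\qquad\Lambda^{-4}\Lambda\Lambda^2,\qquad\Lambda^{-6}\Lambda\Lambda^4,\qquad3a\Lambda\Delta^{-1}+a\Lambda^3 .
\]
All of these are $O(1/\Lambda)$, and so are the suprema of the coefficients. The Lipschitz constant of $\sigma$ in $z$ is at most $\delta$, and that of $g$ is at most $\delta+1/\Lambda$. So all coefficients are $2\delta$-small for large $p$.

Property (ii) follows by inspection. The scaled ranges in which $b_1$, $b_2$, $G$ and $\mathcal T_j$ vary lie inside the cube $(-1,1)^n$. Also, $F$ is constant in $z^1$ for $|z^1|\ge1$, since $\mathcal N\le\frac12$ for large $p$.

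\subsection{The solution}

\begin{proof}[Proof of Proposition \ref{prop:embed}(iii)]
We construct an approximate solution from the ideal registers and compare it with the true solution. The proof has four steps.

\emph{Step 1: The digits are almost uniform.} Modulo $2\pi$, the increment of $B$ over a cell is within $C\rme^{-k^2/2}$ of uniform in total variation. Adding an old counter value to a fresh uniform digit leaves it uniform. For large $p$ we have $Ck(N+2)\rme^{-k^2/2}\le\eta\le1/N$. Thus, given the past at any cell boundary, the later digits are within $\eta$ of independent uniform digits in total variation.

As a function of the digits, $\xi_i$ depends on $o_i$ only through the factor $(-1)^{o_i}$. Since $N$ is even,
\begin{equation}\label{eq:centered}
\big|\E[\xi_i\mid\mathcal F^1_{t_{i-1}}]\big|\le2\eta\qquad(1\le i\le k).
\end{equation}

\emph{Step 2: The integrands of the $\xi_i$.} Write $\xi_i=\E\xi_i+\int_0^{t_i}\zeta^i_t\,\rmd W_t^1$. Let $t\in\operatorname{supp}\chi$ lie in cell $l$ of $I_j$, where $j\le i$. The conditional expectation of $\xi_i$ at the end of this cell is a bounded function $\varphi_i$ of the value of $B$ at that time. The function $\varphi_i$ is determined by the earlier cells. With $\mathcal G$ standard normal,
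\begin{equation}\label{eq:zeta}
\zeta^i_t=\beta(t)\,\partial_x\E\big[\varphi_i\big(x+\sqrt{\varsigma(t)}\,\mathcal G\big)\big]\Big|_{x=B_t},\qquad|\zeta_t^i|\le4\beta(t)\|\varphi_i\|_\infty .
\end{equation}
For $i>j$, \eqref{eq:centered} gives $|\zeta^i_t|\le8\eta\beta(t)$.

For $i=j$, let $\alpha$ and $s$ be attached to $v_{j-1}$ as in \eqref{eq:rule1}. By Step 1 and \eqref{eq:rule1}, $\varphi_j(x)$ is within $O(1/N)$ of $(-1)^{o_j}\alpha/8$ times the average of $\Phi_s(\gamma)$ over $\gamma_{l+1},\dots,\gamma_N$. Consider the factors of the two components of $\Phi_s$.
\begin{itemize}
\item The factors with index below $l$ have modulus one and do not depend on $x$.
\item A factor with index above $l$ has a real average in $[1-\frac1{16N},1]$, and this average is the same in both components. To see this, shift the digit by $N/2$ and by $N/4$, and use $\cos y\ge1-y^2/2$. The product $\varpi$ of these averages lies in $[\frac{15}{16},1]$.
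\item In the factor with index $l$ we have $2\pi\gamma_l/N=x+x_0+O(1/N)$ modulo $2\pi$, where $x_0$ is determined by the old counter value.
\end{itemize}
Expanding the factor with index $l$ gives
\[
\varphi_j(x)=\text{const}+\frac{\varpi\alpha s_l}{32\sqrt N}\big(\epsilon_1\cos(x+x_0),\ \epsilon_2\sin(x+x_0)\big)+O(1/N),
\]
where $\epsilon_1,\epsilon_2\in\mathbb C$ have modulus one. Insert this into \eqref{eq:zeta}, and apply the bound in \eqref{eq:zeta} to the error term. Since $\sin^2+\cos^2=1$,
\begin{equation}\label{eq:modulus}
|\zeta^j_t|=\frac{\beta(t)\,\rme^{-\varsigma(t)/2}}{32\sqrt N}\Big(\varpi|\alpha s_l|+O(N^{-1/2})\Big).
\end{equation}

\emph{Step 3: An approximate solution.} Put
\[
\bar K=\sum_{j=0}^k\xi_j\int_{I_{j+1}}G(t,W^2_t)\,\rmd W^2_t,\qquad
\bar Y_t=\E\big[\delta\rho(W^2_1)\bar K\mid\mathcal F^1_t\vee\mathcal F^2_t\big]=\bar Y_0+\int_0^t\bar Z\,\rmd W .
\]
The variable $U_j=\rho(W_1^2)\int_{I_{j+1}}G\,\rmd W^2$ depends only on $W^2$. By the It\^o isometry, $\E[U_j\mid\mathcal F^2_t]=A_j(t,W^2_t)$ for $t\le t_j$. Independence gives $\bar Y_t=\delta\sum_j\E[\xi_j\mid\mathcal F^1_t]\,\E[U_j\mid\mathcal F^2_t]$. Hence, by \eqref{eq:A} and \eqref{eq:centered},
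\begin{equation}\label{eq:Ybar}
\bar Y_0=\delta S_*A_0(0,0)\,\mathbf e_0+O(\delta\eta a),
\end{equation}
and by the product rule,
\[
\bar Z^1_t=\delta\sum_{i=j}^k\zeta_t^i\,A_i(t,W^2_t)\qquad(t\in I_j,\ j\le k).
\]
Suppose that $G(t,W^2_t)>0$ and that $t$ lies in cell $l$. The terms with $i>j$ add up to $O(\delta\beta(t)\eta a)$. By \eqref{eq:A}, this is $O(\sqrt N\theta^{3k})$ times $\mathcal N$. With \eqref{eq:modulus} we obtain
\[
\Big|\frac{|\bar Z^1_t|}{\mathcal N(t,W_t^2)}-|\alpha s_l|\Big|\le\frac18+O(N^{-1/2})+O(\sqrt N\theta^{3k})\le\frac14 ,
\]
because $\nu$ exceeds an absolute constant and $p$ is large. The function $D$ is constant within distance $\frac14$ of each of $0,1,2$. So \eqref{eq:rule2} gives $D(|\bar Z^1_t|/\mathcal N)=M_{j-1}(v_{j-1})S_{j-1}(v_{j-1})$. On the event in \eqref{eq:good}, it follows that
\begin{equation}\label{eq:consistent}
\mathcal T_j(\buf_t,\mem_t)\,F(t,W^2_t,\bar Z^1_t)=\xi_{j-1}\,G(t,W^2_t)\qquad\text{for a.e. }t\in I_j .
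\end{equation}
For $j=k+1$ this identity holds on the same event by definition.

\emph{Step 4: Comparison.} Let $(X,Y,Z)$ be the solution given by Proposition \ref{prop:stable}. The registers \eqref{eq:registers} do not depend on $(K,Y,Z)$. Both sides of \eqref{eq:consistent} are always bounded by $G$. By \eqref{eq:hard}, \eqref{eq:good} and the Lipschitz bound for $F$,
\[
\|K_1-\bar K\|\le\delta\|Z-\bar Z\|+C\sqrt\eta\,a .
\]
Also $|\bar K-\operatorname{pr}(\bar K)|\le\Lambda^4|\bar K|^2$. By the Burkholder--Davis--Gundy inequality, the $L^2$ norm of this variable is at most $C\Lambda^4a^2\le C\eta a$. Therefore
\[
\|Y_1-\bar Y_1\|\le\delta^2\|Z-\bar Z\|+C\delta\sqrt\eta\,a .
\]
Since $\|Y_1-\bar Y_1\|^2=|Y_0-\bar Y_0|^2+\|Z-\bar Z\|^2$, we conclude that
\[
|Y_0-\bar Y_0|\le C\delta\sqrt\eta\,a=C\delta\theta^ka_1 .
\]
Together with \eqref{eq:Ybar} and $A_0(0,0)\ge ca_1$, this proves (iii) for large $p$.
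\end{proof}

\begin{rem}
The covariation of $K$ with the martingale of $\rho(W_1^2)$ acts like a generator. Near $w=0$, its Lipschitz constant in $z$ is of order $(1-t)^{-1/2}$. This is why each dyadic interval passes on a fixed fraction $\theta$ of the signal, however many levels there are.
\end{rem}

\section{Complexity results}\label{sec:results}

We now prove Theorem \ref{thm:main}.

\subsection{Case 1: The lower bound under weak coupling}

Take the equations of Proposition \ref{prop:embed}. To pass to the horizon $T$, replace $b$ and $\sigma$ by
\[
T^{-1}b(t/T,x)\qquad\text{and}\qquad T^{-1/2}\sigma(t/T,x,\sqrt Tz).
\]
By Brownian scaling, $Y_0$ is unchanged. For $m>4$ or $d>2$, add zero components. If $\delta$ is small in terms of $T$ and $\lambda$, the resulting equations satisfy Assumption \ref{assu:1}. This choice fixes $\theta$, independently of $\mu$ and $\nu$.

By \eqref{eq:scales}, $a_1=\theta^{97k}(RN)^{-32L(N+2)}(Rp)^{-\mu}$. Recall that $k=2LR$ and $L\le\log_2p$. For large $p$, the margin $c\delta a_1$ in Proposition \ref{prop:embed}(iii) therefore exceeds $p^{-E}$, where
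\[
E=\mu+1+32(N+2)\log_2(RN)+194\,R\log_2(1/\theta).
\]
For small $\eps$, Bertrand's postulate gives a prime $p$ with $\frac13\eps^{-1/E}\le p\le\eps^{-1/E}$. Then $\eps\le p^{-E}$, so any approximation of $Y_0$ with error at most $\eps$ reveals $S_*$.

By Proposition \ref{prop:embed}(i), an algorithm for the FBSDE with at most $Q$ queries would find $S_*$ with probability at least $2/3$ from at most $Q$ visible entries. This contradicts Proposition \ref{prop:query}. Hence $\comp(\eps)>Q$. Since $Q$ is a constant multiple of $p^r$,
\[
\underline\kappa\ge\frac rE=\frac{(n-7)\mu}E .
\]
Let $\mu\to\infty$ with $\nu$ fixed. Then $N$ is fixed and $R/\mu\to(n-7)/\nu$, so
\[
\underline\kappa\ge\frac{n-7}{1+194(n-7)\log_2(1/\theta)/\nu}.
\]
Letting $\nu\to\infty$ gives $\underline\kappa\ge n-7$.\qed

\subsection{Case 2: The lower bound under monotonicity}

Take an equation from Case 1 with forward dimension $n-4$ and $m=4$. Denote its coefficients by $b^\circ,\sigma^\circ,g^\circ$ and its solution by $(X^\circ,Y^\circ,Z^\circ)$. Split $x=(x',x'')\in\R^{n-4}\times\R^4$, and split $y$ and the rows of $z$ in the same way. Put
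\begin{gather*}
\tilde b=\big(\rme^{-t}b^\circ(t,\rme^tx'),\,0\big),\qquad
\tilde\sigma=\big(2\rme^{-t}\sigma^\circ(t,\rme^tx',2\rme^{-t}z''),\,0\big),\qquad
\tilde g=\big(0,\,\rme^Tg^\circ(\rme^Tx')\big),\\
b=-y+\tilde b,\qquad\sigma=-z+\tilde\sigma,\qquad f=x-\tilde b,\qquad g=x+\tilde g .
\end{gather*}
The functions $\tilde b,\tilde\sigma,\tilde g$ are $C_{T,n}\delta$-small. For the Lipschitz bound in $t$ we use Proposition \ref{prop:embed}(ii). So Assumption \ref{assu:2} holds if $\delta$ is small in terms of $T$, $n$ and $\lambda$.

Define
\[
X'_t=Y'_t=\rme^{-t}X^\circ_t,\qquad Z'_t=\rme^{-t}\sigma^\circ(t,X^\circ_t,Z^\circ_t),\qquad Z''_t=\tfrac12\rme^tZ^\circ_t .
\]
Let $X''$ solve $\rmd X''_t=-(X''_t+\rme^tY^\circ_t)\,\rmd t-Z''_t\,\rmd W_t$ with $X''_0=0$, and put $Y''_t=X''_t+\rme^tY^\circ_t$. It\^o's formula gives
\[
\rmd X'_t=\rmd Y'_t=\big(-X'_t+\rme^{-t}b^\circ(t,X^\circ_t)\big)\rmd t+Z'_t\,\rmd W_t,\qquad
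\rmd Y''_t=-X''_t\,\rmd t+Z''_t\,\rmd W_t .
\]
Along these processes, the first block of $\sigma$ equals $-Z'+2Z'=Z'$, and $Y_T=g(X_T)$. So they solve the new equation, and $Y_0=(0,Y_0^\circ)$.

A query to the new coefficients can be answered with one query to the old ones. Case 1 therefore gives $\underline\kappa\ge(n-4)-7=n-11$.\qed

\subsection{The upper bounds}

Let $n_*=n+m+md+1$. Use a grid with spacing proportional to $\eps$ in time, and to $2^j\eps$ on the ball $|\Theta|\le2^j$, for $0\le j\le\lceil\log_2(1/\eps)\rceil$. This gives at most $C'\eps^{-n_*}\log(1/\eps)$ points, where $C'$ depends on $T$ and $n_*$. Every $(t,\Theta)$ with $|\Theta|\le1/\eps$ lies within $\eps(1+|\Theta|)$ of one of them. Evaluate $b,\sigma,f$ at these points, and $g$ on the analogous grid in $\R^n$. Return $Y_0$ for any equation of the class that has the observed values.

The differences between its coefficients and the true ones are $2\lambda$-small and vanish on the grids. So they are at most $2\lambda\eps(1+|\Theta|)$ everywhere, and at most $2\lambda\eps(1+|x|)$ in the case of $g$. By Proposition \ref{prop:stable}, the error is at most $C_T\eps$. Hence $\overline\kappa\le n_*$ for both classes. This completes the proof of Theorem \ref{thm:main}.\qed

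\begin{rem}
A training step of any of the three algorithms in \cite{JPPZ}, with $M$ sample paths and $J$ time steps, makes at most $M(3J+1)$ queries. This count includes back propagation. So Theorem \ref{thm:main} bounds from below the total number of time steps simulated during training. For example, on the monotone class with $n=100$ and $d\ge2$, no algorithm has worst-case error $O(Q^{-\alpha})$ after $Q$ queries with $\alpha>1/89$.
\end{rem}

\begin{rem}
The accuracy below which our lower bound applies is extremely small and depends on $n$, and the hard equation changes with $\eps$. The theorem is therefore consistent with good numerical results on particular examples. It concerns the information that an algorithm must collect, and it does not bound the size of a network that approximates the solution. The upper bounds count only evaluations of the coefficients.
\end{rem}

\section{Conclusions}

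For fully-coupled FBSDEs with black-box Lipschitz coefficients, neither weak coupling nor Peng--Wu monotonicity allows a worst-case convergence rate that is independent of the dimension. Under weak coupling, with $m\ge4$ and $d\ge2$ fixed, the optimal exponent is $n+O(1)$. Up to this additive constant, computing the single vector $Y_0$ takes as many evaluations as tabulating the coefficients.

Our examples use a degenerate diffusion, a vector-valued backward process and coefficients with no bound on their second derivatives. The theorem does not settle what happens for scalar $Y$, under uniform ellipticity, or for smoother coefficients.

\end{document}
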